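# A Perturbation Theorem without Lower Semicontinuity for a Regularized Smooth Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective values of the smoothed $l_p$ penalty algorithm are known to converge to the limit at zero of the perturbation function, which can be smaller than the optimal value. We add a regularization term and an acceptance test, still solving the subproblems globally up to a tolerance. For every feasible problem with continuous data and an objective bounded below, the upper limit of the accepted objective values is the true optimal value. With dense regularization centres, the accumulation points of the accepted iterates are exactly the optimal solutions. No deterministic penalty scheme with positive tolerances can turn this upper limit into a limit for all smooth convex problems. For semialgebraic problems with finite optimal value, a weight of superpolynomial growth gives a true limit, with an R-linear rate along the even iterations. This growth is necessary for the algorithm to converge on all such problems.

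**Keywords**

Penalty Function, Smoothing Method, Perturbation Function, Duality Gap, Semialgebraic Optimization

## 1. Introduction

This paper concerns the inequality constrained program

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

with continuous functions $f,g_j:\mathbb R^n\to\mathbb R$. For $\varepsilon\ge0$, put

$$\Omega_\varepsilon=\{x\mid g_j(x)\le\varepsilon,\ j=1,\dots,m\},\qquad \theta_f(\varepsilon)=\inf_{x\in\Omega_\varepsilon}f(x).$$

The function $\theta_f$ is the perturbation function, and $\theta_f(0)$ is the optimal value. We write $\theta_f(0^+)=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$ and $t^+=\max\{t,0\}$, and we denote the set of optimal solutions by $\Omega_0^*$.

A standard way to remove the constraints is to minimize

$$f(x)+\beta\Big[\sum_{j=1}^m g_j^+(x)\Big]^p,\qquad 0<p\le1, \tag{2}$$

which for $p=1$ is the penalty function of Zangwill [1]. Because (2) is nonsmooth, algorithms based on smooth approximations were developed in [2] [3] [4]. In [5], stationary points replace global minimizers under a constraint qualification, and [6] gives a general theory of such approximations.

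Liu [7] treated a whole family of smoothings of (2). The Perturbation Theorem of [7] states that, for a feasible problem with smooth data and $\inf f>0$, the iterates satisfy $f(x^k)\to\theta_f(0^+)$. The penalty function values have the same limit, and the penalty term tends to zero. As a consequence, any accumulation point is optimal.

That algorithm therefore finds the optimal value only if $\theta_f$ is lower semicontinuous at zero. This condition fails for the polynomial problem

$$\min\ 1+(x_1x_2-1)^2\quad\text{s.t.}\quad x_1^2\le0, \tag{3}$$

where $\theta_f(0)=2$ and $\theta_f(0^+)=1$. Every feasible point of (3) is optimal, yet the iterates of [7] have no accumulation point.

The same obstacle appears in related methods. [8] characterized the zero duality gap property of augmented and nonlinear Lagrangians by lower semicontinuity of the perturbation function. [9] proved that a zero gap is necessary for boundedness of the primal sequence of a general augmented Lagrangian method, however its parameters are updated. For unbounded feasible sets, [10] gave criteria for exactness and constructed exact penalty functions for semialgebraic data from Łojasiewicz inequalities, whose exponents depend on the problem.

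In this paper we keep the smoothing functions and parameter updates of [7], and we add a regularization term, an acceptance test and an optional weight. We obtain three results.

1. Suppose that $(P)$ is feasible and $f$ is bounded below. Then the accepted points satisfy $\limsup f(x^k)=\theta_f(0)$, whatever the gap. With bounded regularization centres, they have an accumulation point if and only if $\Omega_0^*\ne\emptyset$. With dense centres, their set of accumulation points equals $\Omega_0^*$ (Theorems 3.1 and 3.2).
2. Suppose that the data are semialgebraic, or definable in a polynomially bounded o-minimal structure, and that $\theta_f(0)$ is finite. Then any fixed weight of superpolynomial growth makes the values at even iterations converge R-linearly to $\theta_f(0)$. If $\Omega_0^*\ne\emptyset$, the even iterates approach $\Omega_0^*$ R-linearly, and they are bounded when the centres are (Theorem 3.3). No Łojasiewicz exponent has to be known. The growth condition is necessary (Theorem 4.1).
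3. No deterministic penalty scheme with positive subproblem tolerances converges to $\theta_f(0)$ on all solvable $C^\infty$ convex problems with three variables and one constraint (Theorem 4.2). So the upper limit in the first result cannot be improved to a limit.

Several of our tools have earlier sources. Combining Tikhonov regularization with penalties is classical [11], the parameters usually being coordinated through a regularity assumption on $(P)$. Our acceptance test replaces that assumption. It adapts the device from computable analysis that turns an iterated limit into an upper limit [12]; see [13] for sets of cluster points. Global error bounds with a polynomial factor go back to Hörmander [14] and were brought into optimization in [15]. Theorem 4.2 uses the resisting oracle method of [16], a smooth variant of Duffin's duality gap example, and the familiar argument that finiteness of a set cannot be decided in the limit. Different barriers, concerning minimizers computed from inexact input, are proved in [17].

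**Remark 1** Throughout, $\Omega_0\ne\emptyset$ and $\theta^*:=\theta_f(0)$ is finite. As in [7], the subproblems are minimized globally up to a tolerance. No constraint qualification or coercivity is assumed. The letters $C,N$ denote positive constants that may change from line to line.

## 2. Weighted Smoothing of Exact Penalty Functions

Fix $0<p\le1$ and a continuously differentiable function $\psi:\mathbb R\to[0,\infty)$ with two properties:

(a1) $\psi$ is nondecreasing;

(a2) $\psi(t)/t\to1$ as $t\to+\infty$.

All smoothing functions admitted in [7] qualify, for instance $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$.

Fix also a continuously differentiable *weight* $w:\mathbb R^n\to[1,\infty)$. It is *superpolynomial* if $w(x)/\|x\|^N\to\infty$ as $\|x\|\to\infty$ for every $N$. An example is $e^{\|x\|^2}$. For $\beta,r>0$, define

$$\Pi(x,\beta,r)=\Bigg[r\sum_{j=1}^m\psi\bigg(\frac{\beta^{1/p}w(x)g_j(x)}{r}\bigg)\Bigg]^p. \tag{4}$$

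For $w\equiv1$ this is the penalty term of [7]. It is continuously differentiable in $x$ when the $g_j$ are and $\psi>0$. We also write

$$G(x)=\sum_{j=1}^m g_j^+(x),\qquad v(x)=w(x)G(x).$$

**Proposition 2.1** There is $B>0$ such that, for all $x$ and all $\beta,r>0$,

$$\tfrac12\beta v(x)^p-Br^p\le\Pi(x,\beta,r)\le2\beta v(x)^p+Br^p. \tag{5}$$

**Proof.** By (a2), there is $T>0$ with $t/2\le\psi(t)\le2t$ for $t\ge T$. Together with (a1) and $\psi\ge0$, this gives

$$t^+/2-2T\le\psi(t)\le2t^++2T\qquad(t\in\mathbb R).$$

Hence the expression $S$ in the square brackets of (4) satisfies

$$\tfrac12\beta^{1/p}v(x)\le S+2mTr,\qquad S\le2\beta^{1/p}v(x)+2mTr.$$

Take $p$-th powers, and use $(a+b)^p\le a^p+b^p$ and $2^p\le2$. This proves (5) with $B=(2mT)^p$. □

The next proposition is needed only for the rate of convergence. Fix a polynomially bounded o-minimal structure on the real field, and call a function *tame* if it is definable in that structure. The reader may take "tame" to mean "semialgebraic". We use the following facts from [18] [19].

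(t1) Sets and functions defined from tame ones by first-order formulas are tame. This includes distance functions and finite-valued suprema and infima over tame families.

(t2) A tame function $h:[R_0,\infty)\to\mathbb R$ either vanishes for all large $R$, or satisfies $h(R)\sim cR^\gamma$ as $R\to\infty$ for some $c\ne0$ and $\gamma\in\mathbb R$.

(t3) If $h:A\times(0,\infty)\to\mathbb R$ is tame, there is a finite set of exponents with the following property. For each $a\in A$, either $h(a,\varepsilon)=0$ for all small $\varepsilon$, or $h(a,\varepsilon)\sim c\varepsilon^\gamma$ as $\varepsilon\to0^+$, with $c\ne0$ and $\gamma$ in that set.

Inequality (6) below is of the known Hörmander type. What we need in addition is that its exponent is attained on one fixed ball, apart from a degenerate case.

**Proposition 2.2** Let $D,E:\mathbb R^n\to[0,\infty)$ be continuous and tame, with $\emptyset\ne E^{-1}(0)\subseteq D^{-1}(0)$. Then there are $C,N,\alpha>0$ such that

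$$D(x)\le C(1+\|x\|)^NE(x)^\alpha\qquad(x\in\mathbb R^n), \tag{6}$$

and one of the following holds.

(b1) $\alpha=1$, and $C(1+\|x\|)^NE(x)\ge1$ whenever $D(x)>0$.

(b2) There are $c,\bar R>0$ such that, for every $\varepsilon\in(0,1]$, some point $y_\varepsilon$ satisfies

$$\|y_\varepsilon\|\le\bar R,\qquad E(y_\varepsilon)\le\varepsilon,\qquad D(y_\varepsilon)\ge c\varepsilon^\alpha.$$

Moreover, (6) holds for every smaller positive exponent, with other constants $C,N$.

**Proof.** Choose $R_0\ge1$ such that $E$ has a zero of norm at most $R_0$, and put $R_x=R_0+\|x\|$. By (t2), a nondecreasing tame function on $[R_0,\infty)$ is at most $CR^N$. In particular, $D(x)\le CR_x^N$.

For $R\ge R_0$ and $\varepsilon>0$, let

$$\Delta(R,\varepsilon)=\max\{D(x)\mid\|x\|\le R,\ E(x)\le\varepsilon\}.$$

This function is tame and nondecreasing in each variable. By compactness, $\Delta(R,\varepsilon)\to0$ as $\varepsilon\to0^+$.

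Suppose first that, for each $R$, the function $\Delta(R,\cdot)$ vanishes near zero. Then

$$\varepsilon(R)=\sup\{\varepsilon\in(0,1]\mid\Delta(R,\varepsilon)=0\}$$

is positive, nonincreasing and tame, so $1/\varepsilon(R)\le CR^N$. If $D(x)>0$, then $E(x)\ge\varepsilon(R_x)$. This gives the inequality in (b1). Combined with $D(x)\le CR_x^N$, it also gives (6) with $\alpha=1$.

Otherwise there is $R_1$ such that $\Delta(R,\varepsilon)>0$ for all $R\ge R_1$ and $\varepsilon>0$. By (t3), for these $R$ we have $\Delta(R,\varepsilon)\sim c(R)\varepsilon^{\alpha(R)}$, where $\alpha(R)>0$ takes finitely many values. Let $\alpha=\alpha(\bar R)$ be the least of them. Since $\Delta(\bar R,\cdot)$ is positive, bounded and nondecreasing,

$$\Delta(\bar R,\varepsilon)\ge c\varepsilon^\alpha\quad(0<\varepsilon\le1),\qquad \Delta(\bar R,\varepsilon)\le C\varepsilon^\alpha\quad(\varepsilon>0).$$

The first inequality is (b2). By minimality of $\alpha$, the function

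$$\kappa(R)=\sup_{\varepsilon>0}\frac{\Delta(R,\varepsilon)}{\Delta(\bar R,\varepsilon)}$$

is finite. It is also nondecreasing and tame, so $\kappa(R)\le CR^N$. If $E(x)>0$, then

$$D(x)\le\Delta(R_x,E(x))\le C\kappa(R_x)E(x)^\alpha,$$

which gives (6). If $E(x)=0$, then (6) is trivial.

For the last assertion, let $0<s<1$ and write $D=D^{1-s}D^s$. Bound the first factor by $D(x)\le CR_x^N$ and the second by (6). □

## 3. Regularized Smooth Penalty Algorithm and Its Convergence

In this section we use the condition

$$\mu:=\inf_{x\in\mathbb R^n}\big\{f(x)+\tfrac14v(x)^p\big\}>-\infty. \tag{7}$$

If $f$ is bounded below, as in [7], then (7) holds for every weight, including $w\equiv1$.

Fix $\rho\in(2^{-p},1)$ and *centres* $a^0,a^1,\dots\in\mathbb R^n$ with $\|a^i\|\le C(1+i)$. A constant sequence is allowed. So is a dense sequence, obtained by listing the rational points with enough zeros inserted.

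The *level* $i_k$ of iteration $k$ is defined by requiring $2i_k+1$ to be the odd part of $k+1$. The levels are thus $0,0,1,0,2,1,3,0,4,\dots$. Level $i$ occurs first at $k=2i$ and then at infinitely many odd $k$. In particular, $k\ge2i_k$.

**Algorithm 3.1**

**Step 0.** Start with $\beta_0=r_0=\omega_0=1$ and $k=0$.

**Step 1.** Put $i=i_k$ and

$$L_k(x)=f(x)+\Pi(x,\beta_k,r_k)+\rho^i\|x-a^i\|^2.$$

Compute a point $x^k$ with

$$L_k(x^k)\le\inf_{x\in\mathbb R^n}L_k(x)+\omega_k. \tag{8}$$

**Step 2.** If $k$ is even, or if $k$ is odd and $f(x^k)>t_i+\rho^{2i}$, then *accept* iteration $k$ and store $t_i:=f(x^k)$.

**Step 3.** Update the parameters as in [7]:

$$r_{k+1}=\begin{cases}r_k/2,&\|g^+(x^k)\|\le r_k,\\ r_k,&\text{otherwise},\end{cases}\qquad
\beta_{k+1}=\begin{cases}\beta_k,&x^k\in\Omega_0,\\2\beta_k,&\text{otherwise},\end{cases}\qquad \omega_{k+1}=\omega_k/2.$$

Increase $k$ by one and go to Step 1.

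By (5) and (7), each $L_k$ is bounded below, so the algorithm is well defined. Step 2 accepts a *larger* objective value because the earlier point of that level may have owed its small value to infeasibility. Let $K$ be the set of accepted iterations.

Below, constants may depend on the problem, the parameters and the generated sequence, but not on $k$ or $i$. Put

$$v_k=v(x^k),\qquad \Pi_k=\Pi(x^k,\beta_k,r_k),\qquad e_k=2Br_k^p+\omega_k,$$

$$\Lambda_k=f(x^k)+\max\{\Pi_k,\tfrac12\beta_kv_k^p\}+\rho^{i_k}\|x^k-a^{i_k}\|^2.$$

By (5), we have $f(x^k)\le L_k(x^k)\le\Lambda_k\le L_k(x^k)+Br_k^p$. Applying (8) and then (5) again, we obtain

$$\Lambda_k\le f(y)+2\beta_kv(y)^p+\rho^{i_k}\|y-a^{i_k}\|^2+e_k\qquad\text{for all }y\in\mathbb R^n. \tag{9}$$

**Lemma 3.1** Assume (7). The sequences $f(x^k)$, $\beta_kv_k^p$ and $\rho^{i_k}\|x^k-a^{i_k}\|^2$ are bounded above. Moreover, $v_k\to0$ and

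$$e_k\le C2^{-pi_k}\le C\rho^{i_k}. \tag{10}$$

**Proof.** A fixed feasible $y$ in (9) shows that $\Lambda_k\le C$, and hence $f(x^k)\le C$. Since $\beta_k\ge1$, condition (7) gives

$$\mu+\tfrac14\beta_kv_k^p+\rho^{i_k}\|x^k-a^{i_k}\|^2\le\Lambda_k.$$

This proves the other two bounds. If infinitely many iterates are infeasible, then $\beta_k\to\infty$ and so $v_k\to0$. Otherwise $v_k=0$ for all large $k$.

Every iteration halves $r_k$ or doubles $\beta_k$, so $\beta_k\ge2^kr_k$. If $r_k$ is not halved, then $r_k<\|g^+(x^k)\|\le v_k$, and therefore

$$2^kr_k^2\le2^kr_k^{1+p}\le\beta_kv_k^p\le C.$$

Thus $u_k=2^kr_k^2$ satisfies $u_{k+1}\le\max\{2C,u_k/2\}$ for every $k$, and it is bounded. It follows that $r_k\le C2^{-k/2}\le C2^{-i_k}$. Since $\omega_k=2^{-k}$, we obtain (10). □

**Lemma 3.2** Assume (7). Each level $i$ has a last accepted iteration $k(i)$, and

$$f(x^{k(i)})\ge\theta^*-\rho^{2i}. \tag{11}$$

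In particular, $i_k\to\infty$ as $k\to\infty$ in $K$.

**Proof.** Iteration $2i$ is accepted. Every later acceptance at level $i$ raises $t_i$ by more than $\rho^{2i}$, and $f(x^k)$ is bounded above. So there are only finitely many such acceptances.

The infinitely many iterations $k>k(i)$ of level $i$ are all rejected, so they satisfy

$$f(x^k)\le f(x^{k(i)})+\rho^{2i}.$$

Since $i$ is fixed, these points are bounded by Lemma 3.1. Let $\bar x$ be one of their accumulation points. It is feasible, because $G(x^k)\le v_k\to0$. Hence

$$\theta^*\le f(\bar x)\le f(x^{k(i)})+\rho^{2i}.\qquad\square$$

**Theorem 3.1 (Perturbation Theorem without Lower Semicontinuity)** Under (7), every sequence generated by Algorithm 3.1 satisfies $g^+(x^k)\to0$ and

1) $\displaystyle\limsup_{k\in K}f(x^k)=\lim_{i\to\infty}f(x^{k(i)})=\theta_f(0)$;

2) $\displaystyle\limsup_{k\in K}L_k(x^k)=\lim_{i\to\infty}L_{k(i)}(x^{k(i)})=\theta_f(0)$;

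3) $\displaystyle\lim_{i\to\infty}\Pi_{k(i)}=0$;

4) $\displaystyle\liminf_{k\in K}f(x^k)\ge\theta_f(0^+)$.

If $\theta_f(0^+)=\theta_f(0)$, then the limits in 1)–3) hold along the whole of $K$.

**Proof.** Lemma 3.1 gives $g^+(x^k)\to0$. Fix $y\in\Omega_0$. Along $K$ we have $i_k\to\infty$, so the right side of (9) tends to $f(y)$. Taking the infimum over $y$ gives

$$\limsup_{k\in K}\Lambda_k\le\theta^*.$$

On the other hand,

$$f(x^k)\le f(x^k)+\Pi_k\le L_k(x^k)\le\Lambda_k. \tag{12}$$

Together with (11), these inequalities prove 1)–3).

For each $\varepsilon>0$, we have $x^k\in\Omega_\varepsilon$ for all large $k$, and hence $f(x^k)\ge\theta_f(\varepsilon)$. This proves 4). The last assertion follows from 4) and (12). □

**Theorem 3.2** Assume (7). Every accumulation point of $\{x^k\}_{k\in K}$ belongs to $\Omega_0^*$. If $\Omega_0^*\ne\emptyset$, then

$$\|x^{k(i)}-a^i\|^2\le\operatorname{dist}(a^i,\Omega_0^*)^2+o(1)\qquad(i\to\infty). \tag{13}$$

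Consequently:

1) if the centres are bounded, then $\{x^k\}_{k\in K}$ has an accumulation point if and only if $(P)$ has an optimal solution;

2) if the centres are dense in $\mathbb R^n$, then the set of accumulation points of $\{x^k\}_{k\in K}$ equals $\Omega_0^*$;

3) if $a^i\equiv a$ and $\Omega_0^*$ has a unique point nearest to $a$, then $x^{k(i)}$ converges to that point.

**Proof.** By Theorem 3.1, an accumulation point is feasible and has objective value at most $\theta^*$. So it is optimal.

Let $y$ be a point of the closed set $\Omega_0^*$ nearest to $a^i$. From (9), (10) and (11),

$$\theta^*-\rho^{2i}+\rho^i\|x^{k(i)}-a^i\|^2\le\theta^*+\rho^i\|y-a^i\|^2+C2^{-pi}.$$

Subtract $\theta^*$ and divide by $\rho^i$. Since $2^{-p}<\rho<1$, this gives (13).

If the centres are bounded and $\Omega_0^*\ne\emptyset$, then (13) shows that $\{x^{k(i)}\}$ is bounded. This proves 1).

If the centres are dense and $x^*\in\Omega_0^*$, then a subsequence of the centres tends to $x^*$. By (13), so do the corresponding points $x^{k(i)}$. This proves 2).

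In case 3), the sequence $\{x^{k(i)}\}$ is bounded, and by (13) each of its accumulation points is an optimal solution nearest to $a$. So it converges to the unique such solution. □

Membership in $K$ is decided as the algorithm runs. The index $k(i)$, by contrast, is not known to be the last one when it occurs. Theorem 4.2 will show that this cannot be avoided in general. For tame problems, a weight removes the difficulty, because the first point of each level is already accurate.

**Theorem 3.3** Let $f,g_1,\dots,g_m$ be continuous and tame, let $\theta_f(0)$ be finite, and let $w$ be superpolynomial. Then (7) holds. For every sequence generated by Algorithm 3.1, there are $C>0$ and $q\in(0,1)$ such that, for all $k$,

1) $|f(x^k)-\theta_f(0)|+|L_k(x^k)-\theta_f(0)|+\Pi_k+\operatorname{dist}(x^k,\Omega_0)\le Cq^{i_k}$;

2) if $\Omega_0^*\ne\emptyset$, then $\|x^k\|\le C(1+\|a^{i_k}\|)$ and $\operatorname{dist}(x^k,\Omega_0^*)\le Cq^{i_k}$.

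In particular, $f(x^k)\to\theta_f(0)$ along $K$, and at even iterations these errors are at most $Cq^{k/2}$.

**Proof.** Apply Proposition 2.2 to $D=(\theta^*-f)^+$ and $E=G$. It gives

$$D(x)\le\eta(x)v(x)^\alpha,\qquad \eta(x)=C(1+\|x\|)^Nw(x)^{-\alpha}. \tag{14}$$

The function $\eta$ is bounded and tends to zero as $\|x\|\to\infty$. Using a smaller exponent, we also have $D\le Cv^\gamma$ for some $\gamma\in(0,p)$. Therefore

$$f+\tfrac14v^p\ge\theta^*-Cv^\gamma+\tfrac14v^p,$$

which proves (7).

When (b2) holds, let $W=\max_{\|y\|\le\bar R}w(y)$. Then

$$\|y_\varepsilon\|\le\bar R,\qquad v(y_\varepsilon)\le W\varepsilon,\qquad f(y_\varepsilon)\le\theta^*-c\varepsilon^\alpha\qquad(0<\varepsilon\le1). \tag{15}$$

*Upper bound on the values.* Choose $R_0\ge1$ such that some feasible point has norm at most $R_0$. The function

$$h(R)=\min\{f(y)\mid y\in\Omega_0,\ \|y\|\le R\}-\theta^*\qquad(R\ge R_0)$$

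is tame, nonincreasing, and tends to zero. By (t2), $h(R)\le CR^{-\nu}$ for some $\nu>0$. In (9), use a point $y$ attaining this minimum for $R=R_0\rho^{-i_k/4}$. Then $\rho^{i_k}\|y-a^{i_k}\|^2\le C\rho^{i_k/2}$, and (10) yields

$$\Lambda_k\le\theta^*+Cq_1^{i_k},\qquad q_1=\max\{\rho^{\nu/4},\rho^{1/2}\}. \tag{16}$$

*Decay of the violation.* We show that, for some $q_2\in(0,1)$,

$$v_k\le Cq_2^{i_k}. \tag{17}$$

It suffices to prove this for large $k$. If $\beta_k$ is bounded, then $v_k=0$ eventually. So assume that $\beta_k\to\infty$.

Suppose that $\alpha\ge p$. Since $v_k$ is bounded, (14) and (16) give

$$\tfrac12\beta_kv_k^p\le Cv_k^p+Cq_1^{i_k}.$$

For large $k$, this implies (17).

Suppose that $\alpha<p$. Then $\alpha<1$, so (b2) holds. If $x^{2i}$ is feasible, then $\Lambda_{2i}\ge\theta^*$. In this case (9), (10) and (15) give

$$c\varepsilon^\alpha\le2W^p\beta_{2i}\varepsilon^p+C_1q_1^i\qquad(0<\varepsilon\le1),$$

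with $C_1>0$ independent of $i$ and $\varepsilon$. For large $i$, we may choose $\varepsilon$ by $c\varepsilon^\alpha=2C_1q_1^i$. This gives $\beta_{2i}\ge c_1\lambda^i$, where $c_1>0$ and

$$\lambda=\min\{2,\ q_1^{-(p-\alpha)/\alpha}\}>1.$$

If $x^{2i}$ is infeasible, then $\beta_{2i+2}\ge2\beta_{2i}$. In both cases, for large $i$,

$$\frac{\beta_{2i+2}}{\lambda^{i+1}}\ge\min\Big\{\frac{\beta_{2i}}{\lambda^i},\frac{c_1}{\lambda}\Big\}.$$

Hence $\beta_k\ge\beta_{2i_k}\ge c_2\lambda^{i_k}$ for some $c_2>0$. Since $\beta_kv_k^p\le C$, we obtain (17).

*Proof of 1).* By (14) and (17), $f(x^k)\ge\theta^*-Cq_2^{\alpha i_k}$. With (12) and (16), this bounds the first three terms in 1).

For the fourth term, apply Proposition 2.2 to $\operatorname{dist}(\cdot,\Omega_0)$ and $G$, and absorb the polynomial factor into the weight as in (14). This gives $\operatorname{dist}(x,\Omega_0)\le Cv(x)^{\alpha'}$ for some $\alpha'>0$. Now use (17).

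*Proof of 2).* Fix $x^*\in\Omega_0^*$. Suppose that a point $y$ satisfies

$$f(y)\le f(x^k),\qquad 2v(y)^p\le\tfrac12v_k^p. \tag{18}$$

Then (9) and (10) give $\|x^k-a^{i_k}\|^2\le\|y-a^{i_k}\|^2+C$. To bound $\|x^k\|$, it therefore suffices to find such a $y$ in a fixed ball whenever $\|x^k\|$ exceeds a fixed number. There are three cases.

- If $f(x^k)\ge\theta^*$, take $y=x^*$.
- If $f(x^k)<\theta^*$ and (b1) holds, then $w(x^k)\le C(1+\|x^k\|)^Nv_k$. Since $v_k$ is bounded and $w$ is superpolynomial, this case does not occur for large $\|x^k\|$.
- If $f(x^k)<\theta^*$ and (b2) holds, put $\varepsilon=(\eta(x^k)/c)^{1/\alpha}v_k>0$. For large $\|x^k\|$, we have $\varepsilon\le1$ and $2(W\varepsilon)^p\le\frac12v_k^p$. By (14), $c\varepsilon^\alpha\ge\theta^*-f(x^k)$. So (15) shows that $y_\varepsilon$ satisfies (18).

This proves $\|x^k\|\le C(1+\|a^{i_k}\|)$, and in particular $\|x^k\|\le C(1+i_k)$.

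Finally, apply (6) to $\operatorname{dist}(\cdot,\Omega_0^*)$ and $G+(f-\theta^*)^+$. With (16) and (17), it gives

$$\operatorname{dist}(x^k,\Omega_0^*)\le C(1+i_k)^N\big(q_1^{i_k}+q_2^{i_k}\big)^{\alpha''}$$

for some $\alpha''>0$. The right side is at most $Cq^{i_k}$ when $q<1$ is close enough to one. □

For problem (3) with $a^i\equiv0$, Theorem 3.2 gives $x^{k(i)}\to(0,0)$, even for $w\equiv1$. With $w(x)=e^{\|x\|^2}$, all iterates are bounded and $f(x^{2i})\to2$ R-linearly.

## 4. Sharpness of the Convergence Theorems

We first show that the growth condition in Theorem 3.3 cannot be weakened.

**Theorem 4.1** Fix $n,p,\psi,\rho$, the centres and the weight $w$. The following statements are equivalent.

1) For every continuous tame problem that has a finite optimal value and satisfies (7), every sequence generated by Algorithm 3.1 has $\lim_{k\in K}f(x^k)=\theta_f(0)$.

2) The weight $w$ is superpolynomial.

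**Proof.** Theorem 3.3 shows that 2) implies 1). Suppose that 2) fails, and put $s(x)=1+\|x\|^2$. Then there are points $z^l$ with $s_l:=s(z^l)\to\infty$ and $w(z^l)\le Cs_l^N$.

Define $\kappa>0$ by $\rho^{-\kappa}=4$, and choose an integer $M$ with $p(M-N)>\kappa$. Consider the problem with $m=1$ and the rational data

$$f(x)=1+\frac1{s(x)},\qquad g_1(x)=\frac{s(x)-1}{s(x)^{M+1}}.$$

Here $f>1$, $\Omega_0=\{0\}$ and $\theta^*=2$.

Let $i=i(l)$ be the least integer with $\rho^is_l\le1/8$. Then $i(l)\to\infty$ and

$$\beta_{2i}\le4^i\le(8s_l/\rho)^\kappa.$$

Since $v(z^l)\le Cs_l^{N-M}$, it follows that $\beta_{2i}v(z^l)^p\to0$. Also,

$$\rho^i\|z^l-a^i\|^2\le2\rho^is_l+2\rho^i\|a^i\|^2\le\tfrac14+o(1).$$

Taking $y=z^l$ in (9) gives $f(x^{2i(l)})\le5/4+o(1)$. Even iterations are accepted, so 1) fails. □

We next show that the upper limit in Theorem 3.1 cannot be replaced by a limit through a better choice of penalty terms, weights or updates.

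Consider problems with one $C^\infty$ constraint $g(x)\le0$. A *penalty scheme* is any deterministic rule that knows $f$ and works as follows. At step $k=0,1,\dots$, using all earlier answers, it chooses

- a continuous function $\Phi_k:\mathbb R^n\times\mathbb R\to\mathbb R$ that is bounded below and nondecreasing in its last variable;
- a tolerance $\omega_k>0$;
- a test point $z^k\in\mathbb R^n$.

A *valid answer* consists of a point $x^k$ with

$$\Phi_k(x^k,g(x^k))\le\inf_x\Phi_k(x,g(x))+\omega_k, \tag{19}$$

together with the exact values of $g$ and all its derivatives at $x^k$ and $z^k$. After receiving the answer, the scheme outputs an estimate $\vartheta_k\in\mathbb R$.

When $f$ is bounded below, this model includes Algorithm 3.1, the inexact version of the algorithm of [7], and the usual augmented Lagrangian method with approximate global minimization. By Theorem 3.1, there is a scheme with $\limsup\vartheta_k=\theta_f(0)$ for every feasible problem of this kind: output the objective value of the latest accepted point.

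The construction uses the function

$$\chi(t)=\int_0^{t^+}(t-s)e^{-1/s}\,ds.$$

Let $\mathcal R(s)$ be the set of $C^\infty$ functions on $\mathbb R$ that vanish on $(-\infty,s]$ and have positive second derivative on $(s,\infty)$. Such functions are convex, nondecreasing, and positive on $(s,\infty)$. Note that $\chi\in\mathcal R(0)$.

**Lemma 4.1** Let $\phi\in\mathcal R(s)$, let $s'\le s$, and let $T\subset(s,\infty)$ be finite. There is a compactly supported $C^\infty$ function $\xi\ge0$, vanishing near $T$, such that $\phi+\delta\xi\in\mathcal R(s')$ for all small $\delta>0$.

**Proof.** Choose $s<t_1<t_2$ with $T\subset(t_2,\infty)$. Let $\zeta\ge0$ be a $C^\infty$ function equal to one on $(-\infty,t_1]$ and to zero on $[t_2,\infty)$. Put $\xi(t)=\zeta(t)\chi(t-s')$.

Both $\phi$ and $\xi$ vanish on $(-\infty,s']$. On $(s',t_1]$, we have $\phi''\ge0$ and $\xi''>0$. On $[t_1,t_2]$, the function $\phi''$ has a positive minimum, which exceeds $\delta|\xi''|$ for small $\delta$. Beyond $t_2$, we have $\xi=0$. □

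**Lemma 4.2** There is a convex $C^\infty$ function $H:\mathbb R^2\to[0,\infty)$ that vanishes only at the origin, is nondecreasing in each variable on $[0,\infty)^2$, and satisfies $H(a,b)=\chi(b)$ for $0\le a\le b$.

**Proof.** Let $F(a,b)=b^2+\chi(a-1)+\chi(-a-1)$. The set $\{F\le1\}$ is compact and convex, contains the origin in its interior, and is invariant under a change of sign of either coordinate. It is therefore the unit ball of a norm $J$ that is nondecreasing in each variable on $[0,\infty)^2$. Since $F(a,1)=1$ for $|a|\le1$, we have $J(a,b)=b$ for $0\le a\le b$.

Convexity and $F(0)=0$ give $\langle\nabla F(z),z\rangle\ge1$ on $\{F=1\}$. By the implicit function theorem, $J$ is $C^\infty$ away from the origin.

Put $H=\chi\circ J$. The derivatives of $J$ are homogeneous, and every derivative of $\chi$ vanishes at zero faster than any power. Hence all derivatives of $H$ tend to zero at the origin, and $H$ is $C^\infty$. The other properties follow from those of $\chi$ and $J$. □

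**Theorem 4.2** Let $n=3$ and $f(x)=1+(x_2-1)^2$. For every penalty scheme, there are a convex $C^\infty$ function $g$ and a sequence of valid answers such that $(P)$ has an optimal solution and

$$\Big|\liminf_{k\to\infty}\vartheta_k-\theta_f(0)\Big|\ge\frac12.$$

**Proof.** Define

$$U(x)=\sqrt{x_1^2+x_2^2+\chi(1-x_1)^2}-x_1.$$

The square root is the Euclidean norm of a vector that never vanishes. Two components of this vector are linear, and the third is nonnegative and convex. Thus $U$ is convex, $C^\infty$ and nonnegative. Moreover,

$$U(x)=0\iff x_1\ge1,\ x_2=0;\qquad \lim_{x_1\to+\infty}U(x_1,1,x_3)=0. \tag{20}$$

*The provisional constraints.* We construct $g$ while answering the scheme. Before step $k$, we hold a number $s_k>0$, an interval $I_k=[b_k,c_k]$ of positive length, and functions

$$\phi_{k,1}\in\mathcal R(s_k),\qquad \phi_{k,2}\in\mathcal R(c_k),\qquad \phi_{k,3}\in\mathcal R(-b_k).$$

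They define

$$h_k(t)=\phi_{k,2}(t)+\phi_{k,3}(-t),\qquad \Gamma_k(x)=H\big(\phi_{k,1}(U(x)),\,h_k(x_3)\big).$$

The function $\Gamma_k$ is nonnegative, convex and $C^\infty$. Its zero set is $\{x\mid U(x)\le s_k,\ x_3\in I_k\}$.

Let $Z_k=\{x^l,z^l\mid l<k\}$ and $\mu_l=\inf_x\Phi_l(x,\Gamma_l(x))$. We maintain the properties

$$z_3\notin I_k\quad(z\in Z_k),\qquad \Phi_l(x^l,\Gamma_k(x^l))<\mu_l+\omega_l\quad(l<k). \tag{21}$$

We start with $s_0=1$, $I_0=[0,1]$ and suitable translates of $\chi$.

*The answer at step $k$.* Given $\Phi_k,\omega_k,z^k$, choose $x^k$ with

$$\Phi_k(x^k,\Gamma_k(x^k))<\mu_k+\omega_k.$$

Choose a closed interval $I_{k+1}\subseteq I_k$ of positive length that contains neither $x_3^k$ nor $z_3^k$. Set

$$s_{k+1}=\begin{cases}s_k/2,&k\ge1\text{ and }\vartheta_{k-1}<3/2,\\ s_k,&\text{otherwise}.\end{cases} \tag{22}$$

Apply Lemma 4.1 to the three functions, with the new thresholds $s_{k+1}$, $c_{k+1}$ and $-b_{k+1}$. As the sets $T$, take those of the numbers $U(z)$, $z_3$ and $-z_3$, respectively, with $z\in Z_k$, that exceed the corresponding old threshold. This gives $\phi_{k+1,j}=\phi_{k,j}+\delta\xi_j$ for $j=1,2,3$. Take $\delta>0$ so small that, in addition,

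- each $\delta\xi_j$ and its first $k$ derivatives are bounded in absolute value by $2^{-k}$;
- $\delta\max\xi_1<h_k(z_3)$ for all $z\in Z_k$, where the right sides are positive by (21);
- $\Phi_l(x^l,\Gamma_{k+1}(x^l))<\mu_l+\omega_l$ for all $l\le k$, which is possible by continuity.

Then (21) holds for $k+1$. We answer with $x^k$ and with the values and derivatives of $\Gamma_{k+1}$ at $x^k$ and $z^k$.

*Earlier answers are preserved.* We claim that $\Gamma_{k+1}=\Gamma_k$ near every $z\in Z_k$.

If $z_3>c_k$, then $\phi_{k,2}$ is unchanged near $z_3$, and both $\phi_{k,3}$ and $\phi_{k+1,3}$ vanish near $-z_3$. The case $z_3<b_k$ is symmetric. So $h_{k+1}=h_k$ near $z_3$.

If $U(z)>s_k$, then $\phi_{k,1}$ is unchanged near $U(z)$, and the claim follows. If $U(z)\le s_k$, then

$$0=\phi_{k,1}(U(z))\le\phi_{k+1,1}(U(z))<h_k(z_3).$$

By Lemma 4.2, both $\Gamma_k$ and $\Gamma_{k+1}$ then equal $\chi(h_k(x_3))$ near $z$. This proves the claim.

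*The limit problem.* For each $j$, the functions $\phi_{k,j}$ increase with $k$ and converge uniformly together with all their derivatives. Hence $\Gamma_k$ increases to a convex $C^\infty$ function $g$, and all derivatives converge pointwise. By the claim, the reported values and derivatives are those of $g$. By (21), the inequality $g\ge\Gamma_l$ and the monotonicity of $\Phi_l$,

$$\Phi_l(x^l,g(x^l))\le\mu_l+\omega_l\le\inf_x\Phi_l(x,g(x))+\omega_l.$$

So every answer is valid for $g$.

The feasible set of $g$ is the intersection of the zero sets of the $\Gamma_k$:

$$\Omega_0=\{x\mid U(x)\le s_\infty,\ x_3\in I_\infty\},\qquad s_\infty=\lim_k s_k,\qquad I_\infty=\bigcap_kI_k\ne\emptyset.$$

If $\vartheta_k<3/2$ infinitely often, then (22) gives $s_\infty=0$. By (20), every feasible point is optimal and $\theta_f(0)=2$, whereas $\liminf\vartheta_k\le3/2$.

Otherwise $s_\infty>0$. By (20), some feasible point has $x_2=1$. That point is optimal and $\theta_f(0)=1$, whereas $\liminf\vartheta_k\ge3/2$. □

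In particular, no penalty scheme can produce, for every solvable smooth convex problem, a bounded sequence whose accumulation points are all optimal. The objective values of such a sequence would converge to $\theta_f(0)$.

## 5. Conclusions

With a regularization term and an acceptance test, the smoothed $l_p$ penalty algorithm no longer needs lower semicontinuity of the perturbation function. For feasible continuous problems with an objective bounded below, it recovers the optimal value as an upper limit. With dense centres, it also recovers the optimal set as its set of accumulation points. Deterministic penalty schemes with positive tolerances cannot obtain an ordinary limit in this generality. For tame problems with finite optimal value, the superpolynomial weights are exactly those for which the algorithm always gives an ordinary limit, and they give an R-linear rate along the even iterations.

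The rate $q$ in Theorem 3.3 depends on the problem, and we have not estimated it in terms of degrees and dimension. It also remains to study the numerical effect of rapidly growing weights, and to determine which conclusions survive when the subproblems are solved only to stationarity.
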